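# The Initial Explosion of Sparsified SGD with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsified SGD with memory applies $k$ out of $d$ coordinates per iteration, with step sizes $8/(\mu(t+a))$. Cordonnier (2018) observed that a small shift $a$ makes the memory explode, and that the method then needs time to recover. Existing rates do not measure this effect. They either assume bounded gradients along the trajectory or require $a=\Omega(\kappa d/k)$, where $\kappa$ is the condition number. We ask how large the explosion is and how long it lasts.

The answer depends on the operator. With top-$k$, both quantities are $(d/k)^{\Theta(\kappa)}$ in the worst case, even with exact gradients and with shifts for which gradient descent is stable. With rand-$k$, the explosion has size $e^{\Theta(\kappa)}\log(d/k)$ and its duration is at most nearly linear in $d/k$. We also prove that clipping the memory repairs top-$k$. With bounded noise, any fixed radius gives the rate of SGD after a polynomial transient, without a shift and without knowing the smoothness constant.

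**Keywords:** convex optimization, sparsification, error feedback, step size shift, lower bounds, clipping.

## Introduction

The thesis of Cordonnier (2018) shows that SGD keeps its $O(1/T)$ rate when only $k$ coordinates are applied at each step and the others are kept in a memory. It also reports a failure. When the shift of the learning rate is lowered to 10, the memory grows and convergence is delayed (its Section 4.4.1). Its Section 3.6 estimates the cost of a constant shift at about $(d/k)^{3/2}$ iterations, treating the gradient bound $G$ as a constant. Its Section 4.5 suggests clipping the memory but does not analyze it.

We measure this explosion by two quantities, both for exact gradients. The *amplification* is the largest root mean square distance to the optimum, divided by the initial distance. The *recovery time* is the time after which this ratio stays at most one. For $a=1$, large $\kappa$ and $d/k\ge 2\kappa^2$, our worst-case results are as follows.

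| Method | Amplification | Recovery time |
|---|---|---|
| top-$k$ | $(d/k)^{\Theta(\kappa)}$ | $(d/k)^{\Theta(\kappa)}$ |
| rand-$k$ | $e^{\Theta(\kappa)}\log(d/k)$ | at most $e^{O(\kappa)}(d/k)\sqrt{\log(d/k)}$ |
| top-$k$, memory clipped at the initial distance | $O(\kappa^2\log(d/k))$ | $O(\kappa^3(d/k)\log^{3/2}(d/k))$ |

No fixed power of $d/k$ bounds the recovery time of top-$k$, whatever function of $\kappa$ is put in front. Top-$k$ has the smallest error in a single step among all $k$-sparsifiers. Over the transient it is as bad as any contraction can be, up to the constant in the exponent.

Section 1 fixes the setting and Section 2 reviews earlier work. Section 3 states the theorems and proves them.

## 1 Notations and definitions

The function $f:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with minimizer $x^\star$ and $\kappa=L/\mu$. For a shift $a\ge1$ we write

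$$p=\frac kd,\qquad \tau_t=t+a,\qquad \eta_t=\frac{8}{\mu\tau_t},\qquad R_0=\|x_0-x^\star\|.$$

The $i$th coordinate of $x$ is $x[i]$, and $e_i$ is the $i$th basis vector. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants.

Given the past, the stochastic gradient $g_t$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2$. Exact gradients correspond to $\sigma=0$.

**Definition 1 (operators).** The operator $\mathrm{top}_k$ keeps the $k$ entries of largest magnitude, with ties going to the smaller index. The operator $\mathrm{rand}_k$ keeps $k$ entries chosen uniformly at random. Both set the other entries to zero.

**Definition 2 ($k$-contraction).** An operator $\mathrm{sparse}_k$ is a $k$-contraction if $\mathbb E\|v-\mathrm{sparse}_k(v)\|^2\le(1-p)\|v\|^2$ for all $v$.

Both operators are $k$-contractions (Cordonnier, 2018, Lemma 1).

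## 2 Motivation and related work

### 2.1 Rates for error feedback

Cordonnier (2018) and Stich et al. (2018) allow every shift $a>1$, but they assume $\mathbb E\|g_t\|^2\le G^2$ along the trajectory. Since $\|\nabla f(x_t)\|\ge\mu\|x_t-x^\star\|$, any explosion is absorbed into $G$.

Stich and Karimireddy (2020) remove this assumption for step sizes $O(p/L)$, which here means $a=\Omega(\kappa d/k)$. Berg Thomsen et al. (2025, 2026) give tight analyses for constant step sizes and worst-case contractions. None of these results quantifies the phase in which decreasing step sizes are still too large. An analysis based only on Definition 2 also cannot separate top-$k$ from rand-$k$.

### 2.2 Untuned SGD

Without compression, exponential transients are well known. They appear in the bounds of Bach and Moulines (2011). Yang et al. (2023) show that they are unavoidable for untuned SGD and that normalized and adaptive methods remove them. These transients do not depend on the dimension. To our knowledge, their dependence on the compression ratio has not been determined.

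### 2.3 Top-k, rand-k and clipping

Comparisons of the two operators usually favor top-$k$, because of its smaller error in one step (Shi et al., 2019; Beznosikov et al., 2023). Beznosikov et al. also show that top-$k$ can diverge with heterogeneous workers and no memory. Our example has one worker and uses the memory.

Lin et al. (2018) use warm-up and gradient clipping in practice. Khirirat et al. (2023) use error feedback to correct the bias of gradient clipping. In our setting the memory itself is clipped and the excess is lost.

Our proofs borrow three ideas:

- The hard function is a chain, in the tradition of Nesterov (2004).
- The stable phase uses perturbed iterates (Mania et al., 2017), as in the error feedback papers above.
- The clipping proof treats $\frac12\|\mathrm{top}_k(v)\|^2$ as a kinetic energy, in the spirit of Hamiltonian descent (Maddison et al., 2018).

## 3 Sparsified SGD with a small shift

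### 3.1 Algorithm

Mem-SGD starts from $m_0=0$ and iterates

$$v_t=m_t+\eta_tg_t,\qquad x_{t+1}=x_t-\mathrm{sparse}_k(v_t),\qquad m_{t+1}=v_t-\mathrm{sparse}_k(v_t).\tag{3.1}$$

A coordinate kept by the operator is said to be *retrieved*. The averaged output $\bar x_T$ is the mean of $x_0,\dots,x_{T-1}$ with weights proportional to $\tau_t^2$.

*Clipped* Mem-SGD with radius $\rho>0$ uses top-$k$. In the last two equations of (3.1) it replaces $v_t$ by $\hat v_t=\min\{1,\rho/\|v_t\|\}\,v_t$.

### 3.2 Main contribution

**Theorem 1 (top-$k$).** Let $\kappa\ge1600$ and $n=\lfloor d/k\rfloor\ge2(a+\kappa)$, and set

$$A=\Big(\frac{n}{2(a+\kappa)}\Big)^{\kappa/200}.$$

There is an $L$-smooth, $\mu$-strongly convex, piecewise quadratic $f$ with $x^\star\neq0$ on which Mem-SGD with top-$k$, exact gradients and $x_0=0$ satisfies the following.

(a) $\|x_n-x^\star\|\ge(A/\sqrt n-1)R_0$.

(b) If $\kappa$ exceeds an absolute constant $\kappa_0$ and $A\ge n^{40}$, then for every $T$ with $n<T\le nA^{1/16}$,

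$$\min\{\|x_T-x^\star\|,\ \|\bar x_T-x^\star\|\}\ge A^{1/4}R_0 .$$

If $n\ge(a+\kappa)^2$, then $A\ge n^{\kappa/800}$. The recovery time is then at least $n^{\kappa/12800}$ for all large $\kappa$.

**Theorem 2 (upper bounds).** Let $R=R_0+\sigma/L$ and $U=a+64\kappa/p$. For every $a\ge1$ and $T\ge1$,

$$\mathbb E\|x_T-x^\star\|^2\le\frac{C\sigma^2}{\mu^2T}+C\,\Gamma^2R^2\min\Big\{1,\frac{U^4}{T^4}\Big\},$$

where

(a) $\Gamma=(14d/k)^{16\kappa}$ for every $k$-contraction;

(b) $\Gamma=e^{C\kappa}\ln(ed/k)$ for rand-$k$.

**Theorem 3 (clipping).** Assume $\|g_t-\nabla f(x_t)\|\le\sigma$ almost surely. For any $a\ge1$ and $\rho>0$, let

$$U_\rho=a+C\Big(\frac{\kappa R_0}{p\rho}+\frac{\sigma^2}{\mu^2p^2\rho^2}+\frac{\kappa^2}{p}\ln\frac{e\kappa}{p}\Big).$$

For $T\ge U_\rho$, clipped Mem-SGD satisfies

$$\mathbb E\|x_T-x^\star\|^2\le\frac{C\sigma^2}{\mu^2T}+C(p\rho U_\rho)^2\frac{U_\rho^4}{T^4}.$$

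### 3.3 Analysis of top-k

The hard function asks each coordinate to be at least one sixteenth of an earlier one, its parent. When the parent jumps, the child starts to accumulate gradient. It then waits while other coordinates are retrieved, so its own jump is larger than its parent's. The corrections owed to older coordinates are smaller still, and top-$k$ postpones them until the chain ends.

It suffices to treat $\mu=1$, $k=1$ and $d=n$. Multiplying $f$ by $\mu$ does not change the iterates. For general $k$, take the sum of $k$ copies of the function on disjoint coordinates, and list the copies of each coordinate consecutively. Top-$k$ then retrieves the $k$ copies of the coordinate that top-1 retrieves. Any remaining coordinates come last, carry the term $\frac12x[i]^2$, and stay at zero.

We index coordinates by $0,\dots,n-1$ and put $r=\kappa/800\ge2$. Note that $\tau_n\le2n$.

#### 3.3.1 Choosing the jumps

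Coordinate $t$ will jump at step $t$ to the height $\theta_t$, defined by

$$\theta_{-1}=0,\qquad\lambda_t=\max\{1,r\theta_{t-1}\},\qquad\theta_t=\theta_{t-1}+\eta_t\lambda_t .$$

Put $\Theta=\theta_{n-1}$. The slopes $\lambda_t$ are nondecreasing, and for $0\le i\le t$,

$$\sum_{s\le t}\eta_s\le\theta_t,\qquad\theta_i\sum_{i<s\le t}\eta_s\le\frac{\theta_t-\theta_i}{r}.\tag{3.2}$$

Call $j$ a *root* if $r\theta_{j-1}\le1$. The roots form an initial segment, on which the first relation in (3.2) is an equality. If $j\ge a$, then $\theta_{j-1}\ge8j/(j+a)\ge4$, so every root is smaller than $a$.

For a non-root $j$, define its parent and its waiting time by

$$\pi(j)=\min\{i\ge0:\theta_i\ge\tfrac23\theta_{j-1}\}\le j-1,\qquad D_j=\sum_{\pi(j)<s\le j}\eta_s .$$

**Lemma 4.** Let $j$ be a non-root and $\pi=\pi(j)$.

1. $\lambda_jD_j\le\theta_j-\theta_{j-1}/2$ and $j-1-\pi\le n/(8r)$.
2. $\theta_j\le14r\theta_\pi D_j$.
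3. Every coordinate has at most two children.
4. $\sum_{i\le t}\theta_i\le n\theta_t/(2r)$ for every $t<n$.

*Proof.* (1) Since $\theta_{j-1}-\theta_\pi\le\theta_\pi/2$, (3.2) gives $\sum_{\pi<s<j}\eta_s\le1/(2r)$. Multiplying by $\lambda_j=r\theta_{j-1}$ and adding $\lambda_j\eta_j=\theta_j-\theta_{j-1}$ proves the first claim. Each term of the sum is at least $8/\tau_{j-1}$, so $j-1-\pi\le\tau_{j-1}/(16r)\le n/(8r)$. This also gives $\eta_{j-1}\ge\frac{15}{16}\eta_\pi$.

(2) We have $\theta_{\pi-1}<\frac23\theta_j$ and $\eta_\pi\le2\eta_{\pi+1}\le2D_j$. Hence

$$\theta_j/3\le\theta_j-\theta_{\pi-1}\le\lambda_j(\eta_\pi+D_j)\le3\lambda_jD_j\le\tfrac92r\theta_\pi D_j .$$

(3) The map $\pi$ is nondecreasing, so the children of $i$ are consecutive. Suppose $j-2$, $j-1$ and $j$ are all children of $i$. Then $\theta_{j-3}$ and $\theta_{j-1}$ lie in $(\frac32\theta_{i-1},\frac32\theta_i]$, an interval of length $\frac32\eta_i\lambda_i$. But their difference is at least $2\eta_{j-1}\lambda_i\ge\frac{15}8\eta_i\lambda_i$.

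(4) For $i<t$ we have $\theta_{i+1}-\theta_i\ge4r\theta_i/n$. Summing gives $\sum_{i<t}\theta_i\le n\theta_t/(4r)$. The claim follows because $n\ge4r$. ∎

Let $j_1=\lceil a+8r\rceil\le n/2$. For $s\ge j_1$ we have $\theta_s=(1+r\eta_s)\theta_{s-1}$ and $r\eta_s\le1$. Since $\ln(1+z)\ge z/2$ on $[0,1]$,

$$\ln\frac{\Theta}{\theta_{j-1}}\ge\frac r2\sum_{j\le s<n}\eta_s\ge4r\ln\frac{\tau_n}{\tau_j}\qquad(j_1\le j\le n).\tag{3.3}$$

As $\tau_{j_1}\le2(a+\kappa)$, it follows that

$$1\le\theta_{j_1-1}\le\Theta/A.\tag{3.4}$$

#### 3.3.2 Building the function

Let $b$ be the indicator vector of the roots. Let $S$ be the set of the last $\lfloor n/r\rfloor$ coordinates, which contains no root. With $\zeta=\sqrt r/n$, define

$$f(x)=\frac12\|x-b\|^2+\sum_{j\text{ non-root}}\frac{c_j}{2}\max\{0,\langle h_j,x\rangle\}^2,\qquad h_j=e_{\pi(j)}-16e_j-\zeta\sum_{i\in S,\ i>j}e_i .$$

The last part of $h_j$ will keep the hinges inactive during the recovery. The weights are defined recursively by

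$$Z_j=\zeta\,\mathbf 1_{j\in S}\sum_{\text{non-root }i<j}I_i,\qquad I_j=\frac{\theta_j-Z_j}{16},\qquad c_j=\frac{I_j}{D_j\theta_{\pi(j)}} .$$

By induction and Lemma 4(4), $0\le Z_j\le\theta_{j-1}/(32\sqrt r)$ and $0<I_j\le\theta_j/16$. Lemma 4(2) then gives $0<c_j\le r$. By Lemma 4(3) and Cauchy–Schwarz,

$$\sum_j\langle h_j,x\rangle^2\le3\big(2+256+n\zeta^2|S|\big)\|x\|^2\le777\|x\|^2 .$$

Thus $f$ is 1-strongly convex and smooth with constant $1+777r\le\kappa$. Since $\nabla f(0)=-b\ne0$, we have $0<R_0=\|x^\star\|\le\|b\|\le\sqrt n$.

#### 3.3.3 The explosion

**Lemma 5.** For every $t<n$, step $t$ retrieves coordinate $t$, and $v_t[t]=-\theta_t$.

*Proof.* Assume the claim before step $t$, so that $x_s=\sum_{i<s}\theta_ie_i$ for $s\le t$. Then $\langle h_j,x_s\rangle$ is zero for $s\le\pi(j)$, equals $\theta_{\pi(j)}$ for $\pi(j)<s\le j$, and is negative for $s>j$. Hinge $j$ therefore contributes $P_j(t)h_j$ to $\sum_{s\le t}\eta_s\nabla f(x_s)$, where

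$$P_j(t)=\frac{I_j}{D_j}\sum_{\pi(j)<s\le\min\{t,j\}}\eta_s\le I_j .$$

Lemma 4(1) and $Z_j<\theta_{j-1}/2$ give $16I_j/D_j>\lambda_j$. Hence, for $\pi(j)\le t<j$,

$$16P_j(t)+Z_j<\theta_j-\lambda_j\sum_{t<s\le j}\eta_s\le\theta_t .\tag{3.5}$$

In particular $16P_j(t)\le\min\{\theta_j,\theta_t\}$ for every non-root $j$. At most $n/(8r)$ indices $j>t$ have $P_j(t)\ne0$. With Lemma 4(4), this gives

$$\zeta\sum_jP_j(t)\le\frac{\zeta}{16}\Big(\frac{n}{2r}+\frac{n}{8r}\Big)\theta_t<\theta_t .\tag{3.6}$$

We now examine the three kinds of coordinates.

*A non-root $j\ge t$.* Here

$$v_t[j]=-16P_j(t)-\zeta\,\mathbf 1_{j\in S}\sum_{i<j}P_i(t).$$

This equals $-\theta_t$ if $j=t$. If $j>t$, its magnitude is below $\theta_t$, by (3.5) when $t\ge\pi(j)$ and by (3.6) otherwise.

*A root $j\ge t$.* Then $t$ is a root too, and $v_t[j]=-\sum_{s\le t}\eta_s=-\theta_t$.

*A coordinate $i<t$.* Its memory was emptied at step $i$, so

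$$v_t[i]=(\theta_i-b[i])\sum_{i<s\le t}\eta_s+\sum_{j:\pi(j)=i}P_j(t).\tag{3.7}$$

By (3.2), this is larger than $-\theta_t$ and at most $\theta_t/r+\theta_t/8<\theta_t$.

The largest magnitude is thus $\theta_t$, and $t$ is the smallest index that attains it. ∎

By Lemma 5 and (3.4), $x_n[n-1]=\Theta\ge A$. Since $R_0\le\sqrt n$, this proves Theorem 1(a).

#### 3.3.4 The recovery

We now assume that $A\ge n^{40}$ and that $r$ exceeds a sufficiently large absolute constant. For $t\ge n$ put

$$\varepsilon=r^{-2/3},\qquad w=\lceil\varepsilon n\rceil,\qquad q_t=\frac{\tau_t}{\tau_n},\qquad\varphi_t=\prod_{n\le s<t}(1-\eta_s)=\prod_{i=1}^8\frac{\tau_n-i}{\tau_t-i}.$$

Then $\frac12q_t^{-8}\le\varphi_t\le q_t^{-8}$.

We first study the *free run*, which continues from $(x_n,m_n)$ with the hinges removed. Writing $u_t=x_t-b$ and $y_t=u_t-m_t$, it satisfies

$$v_t=m_t+\eta_tu_t,\qquad y_{t+1}=y_t-\eta_tu_t=(1-\eta_t)y_t-\eta_tm_t .\tag{3.8}$$

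**Lemma 6.** In the free run, for all $t\ge n$ and all $i$,

$$\theta_i/2-O(\varepsilon\Theta)\le u_t[i]/\varphi_t\le\theta_i+O(\varepsilon\Theta).\tag{3.9}$$

*Proof.* **The state at time $n$.** By (3.7),

$$m_n[i]=(\theta_i-b[i])\sum_{i<s<n}\eta_s+\sum_{j:\pi(j)=i}I_j .$$

The first term lies between $-8n$ and $\Theta/r$. A child $j\ge j_1$ has $\theta_j\le2\theta_{j-1}\le3\theta_i$, and a child $j<j_1$ has $\theta_j\le\Theta/A$. So the second term lies between $0$ and $\frac38\theta_i+\Theta/A$. Since $\Theta\ge A\ge n^{40}$ and $n\ge r$,

$$u_n[i],\ y_n[i]\in\big[\theta_i/2-O(\Theta/r),\ \theta_i+O(\Theta/r)\big].\tag{3.10}$$

**Early coordinates are negligible.** Let $i<n-w$. By (3.3), $\theta_i\le\Theta e^{-2r^{1/3}}$. If $i\ge j_1-1$, the first term of $m_n[i]$ has magnitude at most $\frac2r\theta_i\ln(\Theta/\theta_i)\le\sqrt{\theta_i\Theta}$, again by (3.3). Otherwise its magnitude is at most $8n\Theta/A$, by (3.4). Therefore

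$$|y_n[i]|+|m_n[i]|=O\big(e^{-r^{1/3}}+n/A\big)\Theta=O(r^{-30}\Theta).$$

By (3.8), step $s$ multiplies $|y_s[i]|+|m_s[i]|$ by at most $1+2\eta_s$. Hence

$$|v_s[i]|=O(r^{-30}q_s^{16}\Theta)\qquad(s\ge n,\ i<n-w).\tag{3.11}$$

**Bounding the memory.** We argue by induction on $t$, with the hypothesis $\|u_s\|_\infty\le2\varphi_s\Theta$ for $n\le s\le t$. It holds for $t=n$.

Fix $s$ with $n+w\le s\le t$. Let $\ell=w$ if $q_s\le r$, and $\ell=n$ otherwise. In both cases,

$$s-\ell\ge n,\qquad\ell/\tau_s\le2\varepsilon q_s^{-1/3}\le\tfrac12 .$$

Each of the steps $s-\ell,\dots,s$ adds $O(\varphi_s\Theta/\tau_s)$ in magnitude to any coordinate. Together they add $O(B_s)$, where $B_s=\varepsilon q_s^{-1/3}\varphi_s\Theta$. By the pigeonhole principle, one of two events occurs in these $\ell+1$ steps.

- Some coordinate is retrieved twice. The second retrieved value has magnitude $O(B_s)$.
- We have $q_s\le r$, and some $i<n-w$ is retrieved. By (3.11), its magnitude is $O(r^{-6}\varphi_s\Theta)=O(B_s)$.

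The retrieved entry is the largest one, so $\|v\|_\infty=O(B_s)$ at that step. The remaining steps add $O(B_s)$. Hence

$$\|m_{s+1}\|_\infty\le\|v_s\|_\infty=O(B_s).\tag{3.12}$$

For $n\le s\le\min\{n+w,t\}$ we only use $\|m_s\|_\infty=O(\Theta)$. This follows from $\|m_n\|_\infty\le\Theta$ and the induction hypothesis.

**Closing the induction.** Since $\sum_{s\ge n}\eta_sq_s^{-1/3}=O(1)$, (3.8) and these two memory bounds give

$$\Big\|\frac{y_{t'}}{\varphi_{t'}}-y_n\Big\|_\infty\le\sum_{s=n}^{t}\frac{\eta_s\|m_s\|_\infty}{\varphi_{s+1}}=O(\varepsilon\Theta)\qquad(n\le t'\le t+1).$$

If $t\ge n+w$, then (3.12) shows that $u_{t+1}[i]/\varphi_{t+1}$ is within $O(\varepsilon\Theta)$ of $y_n[i]$.

If $t<n+w$, then $\varphi_{t'}=1-O(\varepsilon)$ for all these $t'$. Moreover, $u_{t+1}[i]$ equals either $u_n[i]$ or the value of $y[i]$ just after the last retrieval of $i$. So $u_{t+1}[i]/\varphi_{t+1}$ is within $O(\varepsilon\Theta)$ of $u_n[i]$ or of $y_n[i]$.

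In both cases (3.10) gives (3.9) at time $t+1$, with constants independent of $t$ and $r$. For large $r$ this implies $\|u_{t+1}\|_\infty\le2\varphi_{t+1}\Theta$. ∎

*Proof of Theorem 1(b).* Let $n\le t\le nA^{1/16}$. Then $q_t\le A^{1/16}$, so $\varphi_t\Theta\ge\sqrt A/2\ge r$. Adding $b$ therefore preserves (3.9), which also holds for $x_t[i]/\varphi_t$ in the free run.

For $i\in S$ we have $\Theta/\theta_i\le(1+16r/n)^{n/r}\le e^{16}$. Hence $x_t[i]\ge e^{-16}\varphi_t\Theta/4$ on $S$. For each non-root $j$,

$$\frac{\langle h_j,x_t\rangle}{\varphi_t}\le-7\theta_j+O(\varepsilon\Theta)-\frac{\zeta}{\varphi_t}\sum_{i\in S,\ i>j}x_t[i].$$

If $j\in S$, the first term is at most $-7e^{-16}\Theta$. If $j\notin S$, the last term is at most $-e^{-16}\Theta/(8\sqrt r)$. Since $\varepsilon=r^{-2/3}$, the right side is negative in both cases for large $r$. All hinges are thus inactive along the free run. By induction on $t$, the true run coincides with it on this time interval.

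The last coordinate of $x_t$ is zero for $t<n$. For $n\le t\le nA^{1/16}$ it is at least $\varphi_t\Theta/4\ge\sqrt A/8$. In $\bar x_T$, the times $t\ge n$ carry at least a fraction $(T-n)/T\ge1/(2n)$ of the weight. Both outputs are therefore at distance at least

$$\Big(\frac{\sqrt A}{16n^{3/2}}-1\Big)R_0\ge A^{1/4}R_0$$

from $x^\star$. ∎

### 3.4 Analysis of the upper bounds

We return to general $\mu$, $k$ and $f$. Let $t_1$ be the first $t\ge0$ with $\tau_t\ge64\kappa/p$. Then $t_1\le64\kappa/p$ and $\tau_{t_1}\le U$.

#### 3.4.1 The stable phase

Put $z_t=x_t-m_t-x^\star$, so that $z_{t+1}=z_t-\eta_tg_t$. Let $\Phi_t=\mathbb E\|z_t\|^2+\mathbb E\|m_t\|^2$. The next lemma is a version of the argument of Stich and Karimireddy (2020).

**Lemma 7.** Suppose (3.1) is run with a $k$-contraction from a time $s\ge t_1$ onward. Then, for $T\ge s$,

$$\mathbb E\|x_T-x^\star\|^2\le2\Phi_T\le2\Big(\frac{\tau_s}{\tau_T}\Big)^4\Phi_s+\frac{1024\sigma^2}{\mu^2\tau_T}.$$

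*Proof.* Fix $t\ge s$, drop the index $t$, and write $\nabla=\nabla f(x)$. Strong convexity, cocoercivity and Young's inequality give

$$2\langle\nabla,x-x^\star\rangle\ge\mu\|x-x^\star\|^2+\frac{\|\nabla\|^2}{L},\qquad2\langle\nabla,m\rangle\le\frac{\|\nabla\|^2}{2L}+2L\|m\|^2 .$$

Also $\|x-x^\star\|^2\ge\frac12\|z\|^2-\|m\|^2$. Conditionally on the past, we obtain

$$\mathbb E\|z_{t+1}\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|z\|^2+3\eta L\|m\|^2-\eta\Big(\frac1{2L}-\eta\Big)\|\nabla\|^2+\eta^2\sigma^2 .$$

The contraction property and Young's inequality give

$$\mathbb E\|m_{t+1}\|^2\le\Big(1-\frac p2\Big)\|m\|^2+\frac{2\eta^2}{p}\|\nabla\|^2+\eta^2\sigma^2 .$$

We add the two bounds and use $\eta L\le p/8$. The coefficient of $\|\nabla\|^2$ is negative, and that of $\|m\|^2$ is at most $1-p/8\le1-\eta\mu/2$. Hence $\Phi_{t+1}\le(1-4/\tau_t)\Phi_t+2\eta_t^2\sigma^2$. It follows that

$$\tau_{t+1}^4\Phi_{t+1}\le\tau_t^4\Phi_t+512\,\sigma^2\tau_{t+1}^2/\mu^2 .$$

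Summing over $t$ proves the claim. ∎

To prove Theorem 2, it remains to show that $\|x_t-x^\star\|_{L^2}+\|m_t\|_{L^2}=O(\Gamma R)$ for $t\le t_1$.

#### 3.4.2 Bounding the transient of a contraction

*Proof of Theorem 2(a).* Let $Y_t=\|z_t\|_{L^2}+\|m_t\|_{L^2}+\sigma/L$. Then $Y_0=R$ and $\|g_t\|_{L^2}\le LY_t$, so $Y_{t+1}\le(1+2\eta_tL)Y_t$. With $K=16\kappa$,

$$\sum_{t<t_1}\ln\Big(1+\frac K{\tau_t}\Big)\le\int_0^{4K/p}\ln\Big(1+\frac Ku\Big)du\le K+K\ln\Big(1+\frac4p\Big)\le K\ln\frac{14}p .$$

Thus $Y_t\le(14/p)^{16\kappa}R$ for $t\le t_1$. ∎

#### 3.4.3 Bounding the transient of rand-k

Rand-$k$ releases only a fraction $p$ of the squared memory in expectation. Definition 2 gives no such upper bound, and this is where the two operators differ.

*Proof of Theorem 2(b).* Put $V_t=\|v_t\|_{L^2}$ and $\Delta_t=\|x_t-x_0\|_{L^2}$. The vectors $\mathrm{rand}_k(v_s)-pv_s$ are martingale differences with second moments at most $pV_s^2$. Therefore

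$$\Delta_t\le p\sum_{s<t}V_s+\Big(p\sum_{s<t}V_s^2\Big)^{1/2}.\tag{3.13}$$

Since $\|g_t\|_{L^2}\le L(R+\Delta_t)$, we also have, for $t<t_1$,

$$V_t\le M+\sum_{s=1}^t\eta_sL\Delta_s,\qquad M=8\kappa R\Big(1+\ln\frac{64\kappa}p\Big).\tag{3.14}$$

Let $\psi_t=48\kappa^{2/3}(pt)^{1/3}$. We prove $V_t\le Me^{\psi_t}$ for $t<t_1$ by induction. The case $t=0$ is (3.14).

Take $1\le t\le t_1$ and assume the bound before $t$. Let $\delta=\psi_t/(3t)$ be the derivative of $\psi$ at $t$. It satisfies $\delta^{3/2}=64\kappa\sqrt p/t$ and $\delta\ge p$. By concavity, $\psi_s\le\psi_t-(t-s)\delta$. With $\omega=p/(e^\delta-1)\le1$, (3.13) gives

$$\Delta_t\le Me^{\psi_t}(\omega+\sqrt\omega)\le2Me^{\psi_t}\sqrt\omega .$$

We now use $\eta_tL\le8\kappa/t$, $e^\delta-1\ge\delta(1+\delta)^2/6$ and $\delta/(1+\delta)\le1-e^{-\delta}$. These give

$$\eta_tL\Delta_t\le Me^{\psi_t}\frac{\delta^{3/2}}{4\sqrt{e^\delta-1}}\le Me^{\psi_t}\frac{\delta}{1+\delta}\le M\big(e^{\psi_t}-e^{\psi_{t-1}}\big).$$

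The sum in (3.14) telescopes, which closes the induction. Finally, $\psi_{t_1}\le192\kappa$. Both $\Delta_t$ and $\|m_t\|_{L^2}$ are therefore at most $2Me^{192\kappa}\le e^{C\kappa}\ln(e/p)R$ for $t\le t_1$. ∎

Both factors of this amplification are necessary.

**Lemma 8.** Let $\kappa\ge16$, $p\le\frac12$ and $a\le1/p$. On $f(x)=\frac L2\|x\|^2$ with exact gradients, rand-$k$ satisfies, for some $t$,

$$\mathbb E\|x_t\|^2\ge6^{\lfloor\kappa/16\rfloor}\ln^2\Big(1+\frac1{pa}\Big)\|x_0\|^2 .$$

*Proof.* Let $J=\lfloor\kappa/16\rfloor$ and $\ell=\lceil1/p\rceil$. Fix a coordinate and split the first $t=2J\ell$ steps into $J$ equal blocks. In each block, consider the event that the coordinate is retrieved exactly once, in the second half. These events are independent, and each has probability $\ell p(1-p)^{2\ell-1}\ge1/256$.

A retrieval multiplies the coordinate by $1-L\sum\eta_s$, where the sum runs over the steps since its previous retrieval. Suppose all $J$ events occur. Each factor then has magnitude at least $8\kappa/(3J)-1\ge41$. The first has magnitude at least $4\kappa\ln(1+\ell/a)$. The claim follows from $41^2/256\ge6$ and $16\kappa^2/256\ge6$. ∎

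### 3.5 Extension to a clipped memory

Clipping discards part of the gradient, so the identity $z_{t+1}=z_t-\eta_tg_t$ fails. We replace it by an energy estimate that uses the greedy choice.

**Lemma 9.** Under the assumptions of Theorem 3, almost surely, for every $T\ge0$,

$$\max_{t\le T}\|\nabla f(x_t)\|+\sigma\le G_T:=2LR_0+4\sigma\sqrt{\tau_T}+32\kappa L\rho\ln(e\tau_T).$$

*Proof.* Let $s_t=\mathrm{top}_k(\hat v_t)$, $N_t=\|s_t\|$ and $N_{-1}=0$. Any $k$ entries of $m_t$ have norm at most $N_{t-1}$, because the previous step retrieved the largest ones. Also $\langle v_t,s_t\rangle\ge N_t^2$. Hence

$$\eta_t\langle g_t,s_t\rangle=\langle v_t-m_t,s_t\rangle\ge N_t^2-N_{t-1}N_t\ge\tfrac12(N_t^2-N_{t-1}^2).$$

By smoothness,

$$f(x_{t+1})\le f(x_t)+\frac{N_{t-1}^2-N_t^2}{2\eta_t}+\sigma N_t+\frac L2N_t^2 .$$

We sum by parts, using $\frac1{2\eta_{t+1}}-\frac1{2\eta_t}=\frac\mu{16}$ and $\sigma N_t\le\sigma^2/L+LN_t^2/4$. This yields

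$$f(x_T)\le f(x_0)+\frac{T\sigma^2}L+L\sum_{t<T}N_t^2 .\tag{3.15}$$

Next, $N_t^2=\|\hat v_t\|^2-\|m_{t+1}\|^2$. Both $\|\hat v_t\|$ and $\|m_t\|$ are at most $\rho$, so $\|\hat v_t\|^2-\|m_t\|^2\le2\rho\eta_t\|g_t\|$. Let $H$ be the left side of the lemma and $\Lambda=\sum_{t<T}\eta_t$. Summing gives $\sum_{t<T}N_t^2\le2\rho\Lambda H$.

We apply (3.15) at every time up to $T$, together with $\|\nabla f(x)\|^2\le2L(f(x)-f(x^\star))$. This gives

$$H\le\sigma+LR_0+\sigma\sqrt{2T}+2L\sqrt{\rho\Lambda H}\le LR_0+2\sigma\sqrt{\tau_T}+\frac H2+2L^2\rho\Lambda .$$

The bound $\Lambda\le(8/\mu)\ln(e\tau_T)$ completes the proof. ∎

*Proof of Theorem 3.* We have

$$\eta_tG_t=\frac{16\kappa R_0}{\tau_t}+\frac{32\sigma}{\mu\sqrt{\tau_t}}+\frac{256\kappa^2\rho\ln(e\tau_t)}{\tau_t}.$$

Let $t_2$ be the first $t\ge0$ with $\tau_t\ge U_\rho-a$, so that $\tau_{t_2}\le U_\rho$. If the constant in $U_\rho$ is large enough, then $t_2\ge t_1$ and $\eta_tG_t\le p\rho/2$ for all $t\ge t_2$.

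The contraction property gives $\|m_t\|\le\sqrt{1-p}\,\rho\le(1-p/2)\rho$. Hence $\|v_t\|\le\rho$ for $t\ge t_2$, and clipping never acts again. Moreover,

$$\|x_{t_2}-x^\star\|\le G_{t_2}/\mu\le p\rho U_\rho/16 .$$

Thus $\Phi_{t_2}=O\big((p\rho U_\rho)^2\big)$, and Lemma 7 with $s=t_2$ concludes. ∎

For $\sigma=0$, Lemmas 7 and 9 also bound every $\|x_t-x^\star\|$ by $O(p\rho U_\rho)$. Taking $\rho=R_0$ gives the last row of the table.

### 3.6 Discussion

Theorem 1 allows $a\ge8\kappa$. Then $\eta_t\le1/L$, and gradient descent approaches the optimum monotonically, so the explosion is caused by sparsification. The theorem also covers shifts $a\le(d/k)^{1-\alpha}$ for any fixed $0<\alpha<1$. For large $\kappa$ and then large $d/k$, the recovery time is still $(d/k)^{\Omega(\alpha\kappa)}$.

The lower bound holds for the synchronous parallel method of Cordonnier (2018, Section 3.5) with any number of workers, because workers with exact gradients have identical memories. It does not contradict the rates in the thesis. It shows that their constant $G$ can be as large as $\mu R_0(d/k)^{\Omega(\kappa)}$ when the shift is small.

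The results have three limits:

- The upper and lower exponents match only up to a constant factor, and our $\kappa_0$ is very large.
- The hard function uses squared hinges. We make no such claim for the logistic loss of the thesis's experiments, whose gradient is bounded.
- The clipping bound requires bounded noise. It also depends more heavily on $\kappa$ than the bound for the tuned shift $a=64\kappa d/k$, which requires knowing $L$.

## Conclusion

With a small shift, top-$k$ with memory can need $(d/k)^{\Theta(\kappa)}$ iterations to regain its initial accuracy. Rand-$k$ has the same contraction parameter, but for fixed $\kappa$ it recovers in time nearly linear in $d/k$. Clipping the memory, as Cordonnier suggested, reduces the transient of top-$k$ to a polynomial in all parameters. The exact constant in the exponent remains open, as does the size of the top-$k$ explosion on quadratics.
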